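# Multiobjective gradient descent for fuzzy optimization at all α-levels: convergence and tight deterministic complexity for smooth endpoints

Claude

*Autonomous unpublished manuscript*

**Abstract.** The gradient method of Nagalo, Compaoré and Dalie for fuzzy multiobjective optimization works at one fixed α-level and may worsen the other levels. We give a descent method that improves all α-cuts simultaneously while evaluating only finitely many of them. The fuzzy values may have any shape. If the gradients of the cut endpoints are equicontinuous, every accumulation point is Pareto critical for the fuzzy max order and dominates the starting point. If these gradients are $L$-Lipschitz and one endpoint is bounded below, an $\varepsilon$-critical point dominating the starting point is found with $O(\varepsilon^{-2}\log(1/\varepsilon))$ evaluations. For deterministic first-order methods in unrestricted dimension, the logarithm cannot be removed. As $\varepsilon\to0$, the optimal worst-case cost is of order $Lw\,\varepsilon^{-2}\log(1/\varepsilon)$, where $w>0$ bounds the total support width of the initial fuzzy values.

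**2020 AMS Classification:** 90C29, 90C60, 90C70

**Keywords:** Fuzzy multiobjective optimization, Gradient descent method, Fuzzy max order, Oracle complexity.

## 1. Introduction

A descent method for multiobjective optimization seeks a Pareto critical point that is at least as good as the starting point in every objective. The second requirement matters, since criticality alone can be reached by minimizing one objective and ignoring the rest. The steepest descent method of Fliege and Svaiter [4] meets both requirements. For finitely many objectives with Lipschitz gradients, it takes $O(\varepsilon^{-2})$ iterations [5], and this order is optimal [2, 15].

When the data are imprecise, the objectives take fuzzy values. These are compared through both endpoints of every α-cut, so each fuzzy objective represents a continuum of real objectives. An algorithm, however, can evaluate only finitely many of them.

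Earlier methods replace this continuum by a finite problem. Ghaznavi et al. [6] apply Newton's method to an associated crisp problem. For interval-valued objectives, there are steepest descent [9], Newton [10] and conjugate gradient [11] methods, and a proximal gradient method with a nonconvex convergence rate [8]. Nagalo, Compaoré and Dalie [12] apply steepest descent to one fixed α-cut and prove that all accumulation points are Pareto critical [12, Theorem 5.1]. The other cuts are not controlled, and Section 6 shows that no prescribed finite set of levels controls them.

Outside the fuzzy setting, the method of [7] allows general ordering cones in finite dimension, but its subproblem and line search involve the whole cone. The incremental method of [13] has a cost independent of the number of objectives, but its guarantee concerns criticality alone. We know of no earlier evaluation bound for descent at all levels of general fuzzy objectives.

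This paper makes three contributions.

1. Under an equicontinuity assumption, we extend [12, Theorem 5.1] from one level to all levels, using finitely many evaluations per iteration (Theorem 5.1). The fixed-level theorem is a special case.
2. For Lipschitz gradients and one endpoint bounded below, we bound the cost by $O(\varepsilon^{-2}\log(1/\varepsilon))$ evaluations (Theorem 5.4). Neither convexity nor continuity in α is needed.
3. We prove a matching lower bound for all deterministic first-order methods in sufficiently high dimension, with criticality measured by the endpoint gradients (Theorem 5.6).

The method combines the direction and line search of [4, 9, 12] with an adaptive discretization. Adaptive discretization is classical in semi-infinite optimization [14], where the mesh is refined as the iteration proceeds. Here the nesting of the cuts allows it to be *coarsened*.

The lower bound uses the rotated chains of Carmon et al. [2]. The idea of hiding each link from the components just queried is due to Woodworth and Srebro [16], and was adapted to nonconvex finite sums by Emmenegger et al. [3]. A cutoff depending on the later coordinates appears in [1]. The additional work here is to keep the cuts nested while excluding critical points at logarithmically many resolutions.

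Sections 2 and 3 fix the notation and the solution concepts. Section 4 constructs the method, and Section 5 proves the three theorems. Section 6 gives an example, Section 7 discusses the scope of the results, and Section 8 concludes.

## 2. Preliminaries

Throughout, $\|\cdot\|$ is the Euclidean norm and $d_H$ is the Hausdorff distance.

**Definition 2.1.** A fuzzy number is given by an upper semicontinuous, quasiconcave membership function $\mu:\mathbb R\to[0,1]$ that has compact support and attains the value 1. Its α-cut is the compact interval $\{\mu\ge\alpha\}$ for $\alpha\in(0,1]$. Its 0-cut is the closure of $\{\mu>0\}$. The set of fuzzy numbers is denoted by $\mathfrak F$.

**Definition 2.2.** Let $\tilde{\mathcal H}_i:\mathbb R^m\to\mathfrak F$, $i=1,\dots,n$, have cuts $[\mathcal H_i^L(x,\alpha),\mathcal H_i^R(x,\alpha)]$. The *endpoints* of $\tilde{\mathcal H}_i$ are the functions $\mathcal H_i^L(\cdot,\alpha)$ and $\mathcal H_i^R(\cdot,\alpha)$ for $\alpha\in[0,1]$, together with
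$$\mathcal H_i^R(\cdot,\alpha+)=\sup_{\beta>\alpha}\mathcal H_i^R(\cdot,\beta),\qquad \alpha\in[0,1).$$
The family of all endpoints of all objectives is denoted by $\mathcal F$.

The last functions are the right endpoints of the strong cuts $\{\mu>\alpha\}$. They add nothing when the cuts are continuous in α. Since the cuts are nested, $\mathcal H_i^L$ is nondecreasing in α and $\mathcal H_i^R$ is nonincreasing in α.

**Assumption (H).** For each $f\in\mathcal F$ and $x\in\mathbb R^m$, a nonempty compact convex set $D_f(x)\subset\mathbb R^m$ is given, with the following properties.

- **(H1)** For all $f,x,y$, there are $x'\in[x,y]$ and $g\in D_f(x')$ such that $f(y)-f(x)=\langle g,y-x\rangle$.
- **(H2)** For each $x$, we have $\sup_{f\in\mathcal F}d_H(D_f(y),D_f(x))\to0$ as $y\to x$.

**Remark 2.3.** For differentiable endpoints, two choices are of interest. Both satisfy (H1) by the mean value theorem.

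(a) *Gradients.* Take $D_f(x)=\{\nabla f(x)\}$. Then (H2) is equicontinuity of the endpoint gradients.

(b) *gH-gradients.* Suppose the cuts are continuous in α. For either endpoint $f$ of the α-cut of $\tilde{\mathcal H}_i$, let $D_f(x)$ be the box whose $j$-th side joins $\partial_j\mathcal H_i^L(x,\alpha)$ and $\partial_j\mathcal H_i^R(x,\alpha)$. This is the generalized Hukuhara gradient used in [12, Section 4.1]. Then (H2) is its continuity in the supremum norm over α.

## 3. Fuzzy multiobjective optimization problem

We consider the problem
$$\min_{x\in\mathbb R^m}\tilde{\mathcal H}(x)=\big(\tilde{\mathcal H}_1(x),\dots,\tilde{\mathcal H}_n(x)\big).\tag{3.1}$$
The total support width at $x$ is
$$w(x)=\sum_{i=1}^n\big(\mathcal H_i^R(x,0)-\mathcal H_i^L(x,0)\big).$$

**Definition 3.1.** A point $y$ *dominates* $x$, written $\tilde{\mathcal H}(y)\preceq\tilde{\mathcal H}(x)$, if $f(y)\le f(x)$ for all $f\in\mathcal F$. This is the fuzzy max order in each objective. A point $x$ is *weakly Pareto optimal* if there is no $y$ with $\sup_{f\in\mathcal F}(f(y)-f(x))<0$.

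**Definition 3.2.** Set
$$\sigma(x)=\operatorname{dist}\Big(0,\ \operatorname{conv}\bigcup_{f\in\mathcal F}D_f(x)\Big).$$
The point $x$ is *Pareto critical* if $\sigma(x)=0$, and *ε-critical* if $\sigma(x)\le\varepsilon$.

By separation, $x$ is Pareto critical exactly when no direction $\vartheta$ satisfies $\sup_f h_f(x;\vartheta)<0$, where
$$h_f(x;\vartheta)=\max_{g\in D_f(x)}\langle g,\vartheta\rangle .$$
Comparing convex combinations term by term gives
$$|\sigma(x)-\sigma(y)|\le\sup_f d_H(D_f(x),D_f(y)).\tag{3.2}$$

**Remark 3.3.** Each endpoint gradient lies in the corresponding box. Criticality for choice (a) therefore implies criticality for choice (b).

## 4. Gradient descent method at all α-levels

We first select finitely many endpoints that control all the others. We then define the direction and the step length, and state the algorithm.

### 4.1. Selection of the levels

**Definition 4.1.** Let $x\in\mathbb R^m$ and $\delta>0$, and let $\mu_i$ be the membership function of $\tilde{\mathcal H}_i(x)$. The *skeleton* $E(x,\delta)\subset\mathcal F$ consists, for each $i$, of the following endpoints:

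- $\mathcal H_i^L(\cdot,1)$ and $\mathcal H_i^R(\cdot,0)$;
- $\mathcal H_i^L(\cdot,\mu_i(t))$ for each $t\in\delta\mathbb Z$ with $\mathcal H_i^L(x,0)\le t<\mathcal H_i^L(x,1)$;
- $\mathcal H_i^R(\cdot,\mu_i(t)+)$ for each $t\in\delta\mathbb Z$ with $\mathcal H_i^R(x,1)<t\le\mathcal H_i^R(x,0)$.

**Lemma 4.2.** *The skeleton has at most $w(x)/\delta+3n$ elements. For every $f\in\mathcal F$, there is $g\in E(x,\delta)$ such that*
$$f\le g\ \text{ on }\mathbb R^m\qquad\text{and}\qquad g(x)\le f(x)+\delta .$$

*Proof.* An interval of length $\ell$ contains at most $\ell/\delta+1$ multiples of δ, which gives the size bound. We now drop the index $i$.

Let $f=\mathcal H^L(\cdot,\beta)$, and let $t$ be the least multiple of δ with $t\ge f(x)$. If $t\ge\mathcal H^L(x,1)$, take $g=\mathcal H^L(\cdot,1)$. Otherwise $t$ belongs to the β-cut, so $\mu(t)\ge\beta$ and $g=\mathcal H^L(\cdot,\mu(t))\ge f$. Since $t$ also belongs to the cut of level $\mu(t)$, we have $g(x)\le t\le f(x)+\delta$.

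Now let $f$ be $\mathcal H^R(\cdot,\beta)$ or $\mathcal H^R(\cdot,\beta+)$, and let $t$ be the least multiple of δ with $t>f(x)$. If $t>\mathcal H^R(x,0)$, take $g=\mathcal H^R(\cdot,0)$. Otherwise put $\alpha=\mu(t)$ and $g=\mathcal H^R(\cdot,\alpha+)$. Every cut of level greater than α lies to the left of $t$, so $g(x)\le t\le f(x)+\delta$.

Moreover, $\mathcal H^R(x,\alpha)\ge t>f(x)$. This forces $\beta>\alpha$ if $f=\mathcal H^R(\cdot,\beta)$, and $\beta\ge\alpha$ if $f=\mathcal H^R(\cdot,\beta+)$. In both cases $f\le g$. □

### 4.2. Descent direction

For a finite set $E\subset\mathcal F$, let $-\vartheta_E(y)$ be the point of least norm in $\operatorname{conv}\bigcup_{f\in E}D_f(y)$. Equivalently, as in [4, 12], $\vartheta_E(y)$ minimizes
$$\max_{f\in E}h_f(y;\vartheta)+\tfrac12\|\vartheta\|^2.$$
The inclusion $E\subset\mathcal F$ and the projection inequality show that $\vartheta=\vartheta_E(y)$ satisfies
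$$\|\vartheta\|\ge\sigma(y),\qquad h_f(y;\vartheta)\le-\|\vartheta\|^2\quad(f\in E).\tag{4.1}$$

### 4.3. Step length

Fix $\theta,\eta\in(0,1)$ and $s_0>0$. A step $s$ along $\vartheta=\vartheta_E(y)$ is accepted if it satisfies the Armijo rule
$$f(y+s\vartheta)\le f(y)+\theta s\,h_f(y;\vartheta)\qquad\text{for all }f\in E.\tag{4.2}$$

**Lemma 4.3.** *Assume (H1). If $d_H(D_f(y'),D_f(y))\le(1-\theta)\|\vartheta\|$ for all $f\in E$ and $y'\in[y,y+s\vartheta]$, then (4.2) holds.*

*Proof.* By (H1) and (4.1),
$$f(y+s\vartheta)-f(y)\le s\,h_f(y;\vartheta)+s(1-\theta)\|\vartheta\|^2\le\theta s\,h_f(y;\vartheta).\qquad\square$$

**Algorithm 1.** The input is a point $x$, a tolerance $\varepsilon>0$ and a step limit $M\in\{1,2,\dots,\infty\}$.

1. Set $y=x$, $k=0$, $\Gamma=0$, $s=s_0$ and $\delta=\theta s_0\varepsilon^2/4$.
2. Set $E=E(x,\delta)$ and $\vartheta=\vartheta_E(y)$. If $\|\vartheta\|\le\varepsilon$, return $y$.
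3. If (4.2) holds, go to Step 4. Otherwise replace $s$ by $\eta s$, replace δ by $\eta\delta$ if $k=0$, and go to Step 2.
4. Update $y\leftarrow y+s\vartheta$, $\Gamma\leftarrow\Gamma+\theta s\|\vartheta\|^2$ and $k\leftarrow k+1$. If $k=M$, return $y$.
5. While $8\delta\le\Gamma$, double δ. Then go to Step 2.

The skeleton is always built at the input point $x$. The accumulated decrease Γ pays for making it coarser.

**Proposition 4.4.** *Throughout Algorithm 1,*
$$f(y)\le f(x)-\Gamma/2\qquad\text{for every }f\in\mathcal F.\tag{4.3}$$

*Proof.* We show that the algorithm maintains
$$g(y)\le g(x)-\Gamma+\delta\qquad\text{for all }g\in E(x,\delta).\tag{4.4}$$
This is clear while $k=0$, and Step 4 preserves it by (4.1) and (4.2). Given $f\in\mathcal F$, choose $g$ as in Lemma 4.2. Then (4.4) yields
$$f(y)\le g(y)\le g(x)-\Gamma+\delta\le f(x)-\Gamma+2\delta.\tag{4.5}$$
In particular, (4.4) holds with $2\delta$ in place of δ, so each doubling preserves it.

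While $k=0$, we have $\delta=\theta s\varepsilon^2/4$. The first accepted step therefore makes $\Gamma\ge4\delta$, and all later operations preserve this inequality. Thus (4.5) implies (4.3) for $k\ge1$. The case $k=0$ is trivial. □

## 5. Performance analysis of the method

An *evaluation* is the computation, at one point, of one endpoint value, one set $D_f$, or one membership degree.

### 5.1. Convergence analysis

**Theorem 5.1.** *Assume (H). Let $\varepsilon_q>0$ tend to zero, and let $M_q$ be positive integers. Starting from $x^0$, let $x^{q+1}$ be the output of Algorithm 1 with input $(x^q,\varepsilon_q,M_q)$. Then:*

*(i) Each call uses finitely many evaluations. Either $x^{q+1}=x^q$ or $\sup_{f\in\mathcal F}\big(f(x^{q+1})-f(x^q)\big)<0$.*

*(ii) Every accumulation point of $\{x^q\}$ is Pareto critical and dominates every $x^q$.*

*(iii) If $P_0=\{x:\tilde{\mathcal H}(x)\preceq\tilde{\mathcal H}(x^0)\}$ is bounded, then $\{x^q\}$ is bounded and has an accumulation point.*

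*Proof.* By (H), every endpoint is continuous. The endpoint $g_0=\mathcal H_1^R(\cdot,0)$ belongs to every skeleton, so
$$\|\vartheta_E(y)\|\le\operatorname{dist}(0,D_{g_0}(y)).\tag{5.1}$$

(i) During consecutive failures of (4.2), the point $y$ is fixed and $s$ decreases geometrically. Meanwhile $\|\vartheta\|$ stays between ε and the bound (5.1). By (H2) and Lemma 4.3, such a run of failures is finite. There are at most $M_q$ accepted steps, so the call is finite. The second assertion follows from (4.3).

(ii) Let $\bar x$ be an accumulation point. For each $f$, the sequence $f(x^q)$ is nonincreasing and hence converges to $f(\bar x)$. This proves domination.

Suppose that $\sigma(\bar x)=2c>0$. Choose $r>0$ such that
$$d_H(D_f(y),D_f(\bar x))\le(1-\theta)c/2\qquad\text{for all }f\in\mathcal F\text{ and }\|y-\bar x\|\le2r.$$
Put $G=\operatorname{dist}(0,D_{g_0}(\bar x))+c$. Infinitely many $q$ satisfy $\|x^q-\bar x\|\le r$ and $\varepsilon_q<c$. For these $q$, the bounds (3.2), (4.1) and (5.1) give $c\le\|\vartheta_E(x^q)\|\le G$ for every skeleton $E$. The call therefore takes at least one step.

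By Lemma 4.3, any trial step $s\le r/G$ from $x^q$ is accepted. The first accepted step is thus at least $\bar s=\min\{s_0,\eta r/G\}$. By (4.3),
$$g_0(x^{q+1})\le g_0(x^q)-\theta\bar s c^2/2$$
for infinitely many $q$. This contradicts the convergence of $g_0(x^q)$.

(iii) By (i), the sequence stays in $P_0$. □

**Remark 5.2.** Fix α and regard the α-cuts of the objectives as fuzzy numbers with indicator membership functions. Use choice (b) of Remark 2.3, with $s_0=1$ and $M_q=1$. The skeleton then contains all $2n$ endpoints, and $\{x^q\}$ is the sequence of [12, Algorithm 1] up to repetitions. This recovers [12, Theorem 5.1].

**Corollary 5.3.** *Under (H), every weakly Pareto optimal point is Pareto critical. If the endpoints are convex and $D_f=\{\nabla f\}$, the converse holds, so every accumulation point in Theorem 5.1 is weakly Pareto optimal.*

*Proof.* If $\sigma(x)>0$, a call with $\varepsilon<\sigma(x)$ and $M=1$ decreases all endpoints by at least $\Gamma/2>0$.

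Conversely, suppose that $f(y)-f(x)\le-c<0$ for all $f$. Convexity gives $\langle\nabla f(x),y-x\rangle\le-c$ for all $f$. Hence $\sigma(x)\ge c/\|y-x\|>0$. □

### 5.2. Complexity analysis

For parameters $L,w,\Delta,\varepsilon$, write
$$W=\frac{Lw}{\varepsilon^2},\qquad T=\frac{L\Delta}{\varepsilon^2}.$$

**Theorem 5.4.** *Assume (H1), and let $L\ge1/s_0$ satisfy*
$$d_H(D_f(y),D_f(y'))\le L\|y-y'\|\qquad\text{for all }f,y,y'.$$
*Suppose that $w(x)\le w$ and that $f(x)-\inf f\le\Delta$ for at least one $f\in\mathcal F$. Then Algorithm 1 with $M=\infty$ returns an ε-critical point dominating $x$. It uses at most*
$$C\Big(W\log(2+T)+n\big(1+T+\log(s_0L)\big)\Big)\tag{5.2}$$
*evaluations, where $C$ depends only on θ and η.*

*Proof.* By Lemma 4.3, every $s\le(1-\theta)/L$ is accepted. Hence $s\ge s_*:=\eta(1-\theta)/L$ throughout. After $k$ accepted steps,
$$k\theta s_*\varepsilon^2\le\Gamma\le2\Delta,$$
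where the second inequality follows from (4.3). The algorithm therefore stops with $k=O(T)$. Its output is ε-critical by (4.1) and dominates $x$ by (4.3).

By Lemma 4.2, one pass through Steps 2 and 3 costs $O(w/\delta+n)$ evaluations. We always have $\delta\ge\theta s\varepsilon^2/4$. Indeed, equality holds while $k=0$, and afterwards δ does not decrease and $s$ does not increase.

The failed passes use distinct values $s=s_0\eta^j\ge s_*$. Their number is $O(1+\log(s_0L))$, and the sum of $w/\delta$ over them is at most
$$\frac{4w}{\theta(1-\eta)s_*\varepsilon^2}=O(W).$$

There is one further pass for each value of $k$. For $k=0$, it has $w/\delta=O(W)$. For $k\ge1$, Step 5 ensures $\delta>\Gamma/8$, so
$$\frac w\delta\le\frac{8w}{k\theta s_*\varepsilon^2}=O(W/k).$$
Summing over the $O(T)$ values of $k$ proves (5.2). □

**Remark 5.5.** The algorithm does not need to know $L$ or Δ. Under the assumptions of Theorem 5.4, suppose that $P_0$ is bounded, and take $\varepsilon_q=2^{-q}$ and $M_q=8^q$ in Theorem 5.1. The widths $w(x^q)$ are bounded, and the step limit is inactive for large $q$. Thus $\sigma(x^{q+1})\le2^{-q}$ for large $q$, at a cumulative cost of $O(q4^q)$ evaluations.

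### 5.3. Optimality of the complexity bound

Let $\mathcal P(L,w,\Delta)$ be the class of problems (3.1) with the following properties:

- the cuts are continuous in α;
- all endpoints have $L$-Lipschitz gradients, and $D_f=\{\nabla f\}$;
- $w(0)\le w$, and $f(0)-\inf f\le\Delta$ for every endpoint $f$.

A *query* specifies a point $y$ and one endpoint $f$, identified by its objective, level and side. The answer consists of $\nabla f(y)$ and the *entire* fuzzy vector $\tilde{\mathcal H}(y)$. A query is thus at least as informative as an evaluation. A deterministic algorithm may choose its queries and its output as arbitrary functions of the earlier answers.

**Theorem 5.6.** *There is an absolute constant $c>0$ with the following property. Let $n\ge1$ and $L,w,\Delta,\varepsilon>0$ satisfy $c\min\{W,T\}\ge\sqrt W$, and let $m$ be sufficiently large in terms of $W$. Suppose that a deterministic algorithm returns an ε-critical point dominating $0$ on every problem of $\mathcal P(L,w,\Delta)$ with $m$ variables and $n$ objectives. Then on one such problem it makes at least*
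$$cW\log_2\frac{c\min\{W,T\}}{\sqrt W}$$
*queries.*

We first construct the hard problems and prove two lemmas about them.

**Variables.** Fix integers $1\le r\le J$. For the *stages* $j=J,\dots,J+r-1$, put
$$K_j=2^j,\qquad N_j=4^{J+1}/K_j .$$
Each $N_j$ is a power of two with $8\le N_j\le4K_j$. Let $I=\{2^J+1,\dots,2^{J+r}\}$. An index $k\in I$ has stage $j$ if $K_j<k\le2K_j$.

The variables are $\xi\in\mathbb R^I$ and one vector $z^j\in\mathbb R^{N_j}$ for each stage. We use the convention $\xi_{2^J}=1$.

The *interpolant* of a vector $(a_\nu)_{\nu\in\mathbb Z/N\mathbb Z}$ is the 1-periodic function of $u$ that equals $a_\nu$ at $\nu/N$ and is affine between these nodes. Its integral over $[0,1]$ is the mean of the $a_\nu$. For each $k\in I$ of stage $j$, let $b_k(u)$ be the interpolant of a vector in $\{0,1\}^{N_j}$ with at least $N_j/2$ ones. These vectors will be chosen in the proof of the theorem.

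**The chain.** Define
$$p(t)=\begin{cases}0,&t\le0,\\ 2t^2,&0\le t\le\frac12,\\ 1-2(1-t)^2,&\frac12\le t\le1,\\ 1,&t\ge1.\end{cases}$$
Then $p$ is $C^1$, with $0\le p'\le2$, $(p')^2\le8p$, and $|p''|\le4$ on each piece. Put
$$Q=2^J+\sum_{k\in I}p(\xi_k),\qquad U=2\sum_{k\in I}\min\{\xi_k,0\}^2,\qquad S_k=\sum_{l\in I,\ l>k}p(\xi_l),$$
$$B_u=\sum_{k\in I}b_k(u)\,p(\xi_{k-1})\,\big(1-p(S_k)\big)\sin\xi_k .$$

**The transfer terms.** Let $A=1000$. For $t\in\mathbb R^N$, put
$$\rho_\nu(t)=\sin t_\nu-\frac1N\sum_l(\sin t_l+\cos t_l-1),\qquad \Phi(t)=4p(9A^2\|t\|^2),$$
and let $\rho[u](t)$ be the interpolant of $(\rho_\nu(t))_\nu$. We have $\rho_\nu(0)=0$, $|\rho_\nu|\le4$, $\|\nabla\rho_\nu\|\le3$ and $\|\nabla^2\rho_\nu\|\le3$.

If $\|t\|\le1/(3A)$, then $\rho[u](t)\le1/A$. Otherwise $\Phi(t)=4$. Therefore
$$0\le\Phi-\rho[u]+1/A\le9.\tag{5.3}$$

Let
$$\chi(\tau)=p(2\tau-1)-p\Big(\frac{\tau}{72A}-1\Big).$$
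This function increases on $[\frac12,1]$, equals 1 on $[1,72A]$, decreases on $[72A,144A]$, and vanishes elsewhere. With $\chi_j=\chi(Q/K_j)$ and $t^j=z^j/\sqrt{K_j}$, set
$$R_{j,u}=AK_j\Big[(1-\chi_j)\Phi(t^j)+\chi_j\big(\rho[u](t^j)-1/A\big)\Big].$$
Finally, for a constant $\kappa\in(0,1]$, define
$$\varphi_u=-Q+U-\kappa B_u+\sum_jR_{j,u},\qquad u\in[0,1].\tag{5.4}$$

Here $Q$ measures progress along the chain. The term $B_u$ reveals the next coordinate $\xi_k$ only where $b_k(u)>0$. The term $R_{j,u}$ allows a decrease at those values of $u$ to be shared with all the others. The cutoffs $\chi_j$ leave only a bounded number of the $R_{j,u}$ dependent on $u$ at any point, which will keep the cuts nested.

**Lemma 5.7.** *There is an absolute constant $C_0\ge4$, independent of $J$, $r$, κ and the $b_k$, such that for all $u,u'\in[0,1]$:*

*(i) $|B_u|\le3$ and $\|\nabla B_u\|\le C_0$;*

*(ii) $\nabla\varphi_u$ is $C_0$-Lipschitz;*

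*(iii) $|\varphi_u-\varphi_{u'}|\le C_04^J|u-u'|$ everywhere;*

*(iv) $\varphi_u(0)=-2^{J+1}$, and $\varphi_u\ge-C_02^{J+r}$ everywhere.*

*Proof.* All these functions are $C^1$ in $(\xi,z)$ and piecewise smooth along lines. To bound gradients and their Lipschitz constants, it suffices to bound first and second derivatives along unit-speed lines. We denote these derivatives by dots.

The set $I_0=\{k\in I:S_k<1\}$ is a final segment of $I$. If $k_0$ is its first element, then
$$\sum_{k\in I_0}p(\xi_{k-1})\le2+S_{k_0}\le3.\tag{5.5}$$
Terms of $B_u$ with $k\notin I_0$ vanish together with their first derivatives and, almost everywhere on a line, their second derivatives. In particular, $|B_u|\le3$.

Write $a_k=p(\xi_{k-1})$. The properties of $p$ and the Cauchy–Schwarz inequality give
$$\sum_{k\in I_0}|\dot a_k|\le\sqrt{24},\qquad\sum_{k\in I_0}|\ddot a_k|\le4,\qquad|\dot S_k|\le\sqrt8,\quad|\ddot S_k|\le4\quad(k\in I_0).$$
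The product rule and (5.5) now bound $\dot B_u$ and $\ddot B_u$ by absolute constants. This proves (i). Likewise, $|\dot Q|\le\sqrt{8Q}$ and $|\ddot Q|,|\ddot U|\le4$.

Call a stage $j$ *active* at a point if $\frac12\le Q/K_j\le144A$. At most 20 stages are active. We can write $R_{j,u}=K_jF(\tau,t^j)$ with $\tau=Q/K_j$, where the first and second derivatives of $F$ are bounded by absolute constants. For an active stage,
$$|\dot\tau|^2\le\frac{1152A}{K_j},\qquad|\ddot\tau|\le\frac4{K_j},\qquad\|\dot t^j\|^2\le\frac1{K_j},\qquad\ddot t^j=0.$$
Hence $\ddot R_{j,u}=O(1)$.

For an inactive stage, $R_{j,u}=AK_j\Phi(t^j)$ near the point, so $\ddot R_{j,u}=O(\|\dot z^j\|^2)$. Since $\sum_j\|\dot z^j\|^2\le1$, this proves (ii).

By (5.5), $B_u$ is $3N_J$-Lipschitz in $u$. An active term $R_{j,u}$ is Lipschitz in $u$ with constant $2AK_jN_j=2A\,4^{J+1}$, and an inactive term does not depend on $u$. This proves (iii).

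At the origin, $Q=2^J$, $\chi_J=1$, and all other $\chi_j$ vanish. This gives the value of $\varphi_u(0)$. The lower bound in (iv) follows from $Q\le2^{J+r}$, $|B_u|\le3$ and $R_{j,u}\ge-5AK_j$. □

From now on we take $\kappa=1/(8C_0)$, so that $\kappa\le1/32$.

**Lemma 5.8.** *Consider a point at which the last coordinate of ξ is zero and $\varphi_u\le0$ for all $u\in[0,1]$. Then there is a unit vector $d$ such that, at this point,*
$$\langle\nabla\varphi_u,d\rangle\le-\kappa/48\qquad\text{for all }u\in[0,1].$$

*Proof.* Put $\pi=\nabla_\xi(Q-U)$. Then $0\le p'(\xi_l)\le\pi_l$ for all $l$, and $\pi_l=4|\xi_l|$ whenever $\xi_l\le\frac12$. We have
$$\nabla_\xi\varphi_u=-\pi+\lambda_u\nabla_\xi Q-\kappa\nabla_\xi B_u,$$
where
$$\lambda_u=-A\sum_j\chi'(Q/K_j)\big(\Phi(t^j)-\rho[u](t^j)+1/A\big).$$
At most one stage has $\chi'(Q/K_j)<0$, and $\chi'\ge-1/(36A)$. Thus (5.3) gives $\lambda_u\le\frac14$.

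**Case 1: $\|\pi\|\ge\frac12$.** Take $d=\pi/\|\pi\|$ in the ξ variables. Since $0\le\langle\nabla_\xi Q,\pi\rangle\le\|\pi\|^2$,
$$\langle\nabla\varphi_u,d\rangle\le-\tfrac34\|\pi\|+\kappa C_0\le-\tfrac14 .$$

**Case 2: $\|\pi\|<\frac12$.** Let $k-1$ be the largest index in $\{2^J\}\cup I$ whose coordinate exceeds $\frac12$. Since the last coordinate is zero, $k\in I$. We have $\sum_{l\ge k}\xi_l^2\le1/64$, and hence $\sum_{l\ge k}p(\xi_l)\le1/32$. It follows that
$$Q<k,\qquad\gamma:=p(\xi_{k-1})\big(1-p(S_k)\big)\cos\xi_k\in[\tfrac13,1].$$

We compute $\partial B_u/\partial\xi_k$. The $k$-th term contributes $\gamma b_k(u)$. The next term, if present, contributes at most $p'(\xi_k)$ in absolute value. By (5.5), the earlier terms together contribute at most $6p'(\xi_k)$ in absolute value. Therefore
$$\frac{\partial\varphi_u}{\partial\xi_k}\le-\pi_k+\big(\tfrac14+7\kappa\big)p'(\xi_k)-\kappa\gamma b_k(u)\le-\kappa\gamma b_k(u).\tag{5.6}$$

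It remains to share this decrease among all $u$. Observe that
$$\bar\rho(t):=\int_0^1\rho[u](t)\,du=\frac1N\sum_\nu(1-\cos t_\nu)\ge0.$$
Integrate $\varphi_u\le0$ over $u$, and discard the nonnegative terms involving $U$ and Φ. Since $\chi_j\ne0$ requires $K_j<2Q$, we obtain
$$\sum_jAK_j\chi_j\bar\rho(t^j)\le Q+3\kappa+\sum_jK_j\chi_j\le6Q.$$

Because $2^J\le Q<k\le2^{J+r}$, there is a stage $j$ with $K_j\le Q<2K_j$. For this stage $\chi_j=1$, so $\bar\rho(t^j)\le12/A$. Call a node ν *good* if $1-\cos t^j_\nu\le1/20$. By Markov's inequality, the fraction of nodes that are not good is at most $240/A<\frac14$. At each good node, $\cos t^j_\nu-\sin t^j_\nu\ge\frac12$.

Since $k>K_j$, the stage of $k$ is at least $j$. Its nodes are therefore among the nodes of stage $j$. Consequently $b_k$ is also the interpolant of the numbers $\beta_\nu=b_k(\nu/N_j)\in[0,1]$, whose mean is at least $\frac12$.

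Set $v_\nu=\beta_\nu$ at good nodes and $v_\nu=0$ elsewhere. The mean of $v$ is at least $\frac14$, so
$$\langle\nabla\rho_\nu(t^j),v\rangle=v_\nu\cos t^j_\nu-\frac1{N_j}\sum_l(\cos t^j_l-\sin t^j_l)v_l\le\beta_\nu-\frac18.$$
Interpolating gives
$$\langle\nabla\rho[u](t^j),v\rangle\le b_k(u)-\tfrac18.\tag{5.7}$$

Let $d'$ have $\xi_k$-component 1 and $z^j$-component $\kappa\gamma v/(A\sqrt{K_j})$, with all other components zero. Since $\nabla_{z^j}\varphi_u=A\sqrt{K_j}\,\nabla\rho[u](t^j)$, the inequalities (5.6) and (5.7) give
$$\langle\nabla\varphi_u,d'\rangle\le-\kappa\gamma/8\le-\kappa/24.$$
Finally, $\|v\|^2\le N_j\le4K_j$ implies $\|d'\|\le2$. Take $d=d'/\|d'\|$. □

*Proof of Theorem 5.6.* **The fuzzy problem.** Let $m\ge\sum_jN_j+|I|+r4^J$. Identify the $z^j$ with coordinates on a fixed subspace $Z\subset\mathbb R^m$. Put $\xi_k=\langle e_k,x\rangle$, where the $e_k$ are orthonormal vectors in $Z^\perp$ to be chosen below. Set
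$$f_u=C_04^Ju+\varphi_u.$$

By Lemma 5.7(iii), $f_u$ is continuous and nondecreasing in $u$. The intervals $[f_{\alpha/2},f_{1-\alpha/2}]$ are therefore the cuts of a fuzzy function $\tilde{\mathcal H}_1$. Let any remaining objectives be crisp and equal to $f_0$. The endpoints are then exactly the $f_u$, and $w(0)=C_04^J$.

A point dominating $0$ satisfies $\varphi_u\le\varphi_u(0)<0$ for all $u$. If its last ξ-coordinate is zero, Lemma 5.8 shows that $\sigma\ge\kappa/48$ there.

**The choice of $e_k$ and $b_k$.** Divide the first $r4^J$ queries into consecutive rounds indexed by $k\in I$. A round of stage $j$ contains $N_j/4$ queries. The counts agree because $\sum_jK_jN_j/4=r4^J$.

During round $k$, answer using the functions in which all $\xi_l$ with $l\ge k$ are frozen at zero. These answers involve only the $e_l$ and $b_l$ with $l<k$. At the end of the round, make two choices.

- Choose a unit vector $e_k$ orthogonal to $Z$, to the earlier $e_l$, and to every point queried so far.
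- For each $f_u$ queried in the round, set $b_k$ to zero at the two ends of a grid interval containing $u$. Set it to one at the remaining nodes.

At most $N_j/2$ nodes receive the value zero, so $b_k$ is admissible.

These answers agree with the completed problem. Indeed, a point queried in round $k$ has $\xi_l=0$ for all $l\ge k$. Hence the values of all the $f_u$, and their derivatives in the unfrozen variables, are correct. Since $p(0)=p'(0)=0$, the only possibly nonzero derivative in a frozen variable is
$$\partial f_u/\partial\xi_k=-\kappa\,b_k(u)\,p(\xi_{k-1}).$$
It vanishes for the queried $u$.

Suppose that the algorithm stops after fewer than $r4^J$ queries. Treat its output as one further query, and complete the rounds arbitrarily. The last ξ-coordinate of the output is then zero. Thus the output either fails to dominate $0$ or has $\sigma\ge\kappa/48$.

**Scaling.** Replace $f_u(x)$ by $(La^2/C_0)f_u(x/a)$, where $a=96C_0\varepsilon/(\kappa L)$. The gradients become $L$-Lipschitz, and the threshold $\kappa/48$ becomes $2\varepsilon$. With $C_1=(96C_0/\kappa)^2$, Lemma 5.7 shows that the scaled problem lies in $\mathcal P(L,w,\Delta)$ if
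$$C_14^J\le W,\qquad C_12^{J+r}\le T.\tag{5.8}$$

Take $c=1/(8C_1)$ and $X=2c\min\{W,T\}/\sqrt W$. By hypothesis, $X\ge2$. Let $J$ be the largest integer with $C_14^J\le W$, and let $r=\lfloor\log_2X\rfloor\ge1$. Then
$$2^r\le\frac{\sqrt W}{4C_1}<2^J\le\sqrt W,\qquad 2^r\le\frac{T}{4C_1\sqrt W}.$$
Hence $r\le J$ and (5.8) holds. A correct algorithm must therefore make at least
$$r4^J\ge\tfrac12\log_2X\cdot\frac W{4C_1}=cW\log_2X$$
queries, which implies the stated bound. □

**Corollary 5.9.** *Fix $n\ge1$ and $L,w,\Delta>0$. Let $\mathcal N(\varepsilon)$ be the least number of queries with which a deterministic algorithm finds an ε-critical point dominating $0$ on every problem of $\mathcal P(L,w,\Delta)$, in every dimension. There are absolute constants $c',C'>0$ such that, for all sufficiently small ε,*
$$c'\,\frac{Lw}{\varepsilon^2}\log\frac1\varepsilon\ \le\ \mathcal N(\varepsilon)\ \le\ C'\,\frac{Lw}{\varepsilon^2}\log\frac1\varepsilon .$$
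*Algorithm 1 with $\theta=\eta=\frac12$, $s_0=1/L$ and $M=\infty$ attains the upper bound.*

*Proof.* The ratio $\min\{W,T\}/\sqrt W$ is a positive constant times $1/\varepsilon$, so Theorem 5.6 gives the lower bound. In (5.2), we have $\log(2+T)\sim2\log(1/\varepsilon)$ and $n(1+T)=o(W\log(1/\varepsilon))$. This gives the upper bound. □

## 6. An example

The following example shows that a prescribed finite set of levels is not enough.

**Example 6.1.** Let $\Lambda\subset[0,1]$ be finite. Choose a nonzero 1-Lipschitz function $\psi\ge0$ on $[0,1]$ that vanishes on $\Lambda\cup\{1\}$, and put $a=2/\max\psi$. For $x\in\mathbb R$, consider the nested cuts
$$\tilde{\mathcal H}^\alpha(x)=\big[\,x^2-a(1-\alpha)+a\psi(\alpha)\sin x,\ \ x^2+a(1-\alpha)\,\big].$$

At every level in Λ, both endpoints equal $x^2$ plus a constant. Steepest descent on these levels therefore converges from $x^0=-1$ to $0$. At a level maximizing ψ, this move raises the left endpoint by $2\sin1-1>0$. Thus the limit does not dominate $x^0$.

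With $D_f=\{f'\}$, the endpoint derivatives fill the interval between $2x$ and $2x+2\cos x$. The Pareto critical set is $[-\omega,0]$, where $\omega=\cos\omega\approx0.739$. By Theorem 5.1, the present method has accumulation points, and each of them lies in this set and dominates $x^0$ at every level.

## 7. Discussion

### 7.1. Comparison with fixed-level methods

Theorem 5.1 gives descent and criticality for the order in which problem (3.1) is posed. Criticality for this order does not imply criticality at a prescribed level. Example 6.1 shows that the latter can be incompatible with dominating the starting point.

### 7.2. Computational efficiency

Under the assumptions of Theorem 5.4, controlling all levels costs only a logarithmic factor in ε over the bound for finitely many objectives [5]. The saving comes from Step 5. Without it, the same analysis gives $O(W+n)$ evaluations in each of $O(T)$ steps, a bound of order $\varepsilon^{-4}$.

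### 7.3. Limitations

The bounds count evaluations and exclude the arithmetic of the direction subproblems. The method needs the membership functions at its input point.

The lower bound concerns deterministic algorithms in high dimension, with criticality measured by endpoint gradients. Its hard problems are differentiable level by level, and we do not claim that their gH-gradient boxes are nested in α. It also uses general membership shapes. If all values are trapezoidal, each endpoint is a fixed convex combination of at most $4n$ functions, and the $O(\varepsilon^{-2})$ bound of [5] applies.

## 8. Conclusion

Under Assumption (H), the convergence theorem of [12] extends from one α-cut to the full fuzzy max order, with finitely many evaluations per iteration. For Lipschitz endpoint gradients and a bounded initial gap, the dimension-free deterministic cost of finding a dominating ε-critical point is of exact order $Lw\,\varepsilon^{-2}\log(1/\varepsilon)$ as $\varepsilon\to0$, for $w>0$. We leave open whether randomization removes the logarithm.

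## References

[1] Y. Arjevani, Y. Carmon, J. C. Duchi, D. J. Foster, N. Srebro and B. Woodworth: Lower bounds for non-convex stochastic optimization. Mathematical Programming, 199 (2023), 165–214.

[2] Y. Carmon, J. C. Duchi, O. Hinder and A. Sidford: Lower bounds for finding stationary points I. Mathematical Programming, 184 (2020), 71–120.

[3] N. Emmenegger, R. Kyng and A. N. Zehmakan: On the oracle complexity of higher-order smooth non-convex finite-sum optimization. arXiv:2103.05138 (2021).

[4] J. Fliege and B. F. Svaiter: Steepest descent methods for multicriteria optimization. Mathematical Methods of Operations Research, 51 (2000), 479–494.

[5] J. Fliege, A. I. F. Vaz and L. N. Vicente: Complexity of gradient descent for multiobjective optimization. Optimization Methods and Software, 34 (2019), 949–959.

[6] M. Ghaznavi, N. Hoseinpoor and F. Soleimani: A Newton method for capturing Pareto optimal solutions of fuzzy multiobjective optimization problems. RAIRO-Operations Research, 53 (2019), 867–886.

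[7] L. M. Graña Drummond and B. F. Svaiter: A steepest descent method for vector optimization. Journal of Computational and Applied Mathematics, 175 (2005), 395–414.

[8] A. Jayswal and Sunidhi: Proximal gradient method for multiobjective interval valued optimization problem with application in portfolio selection. arXiv:2611.13688 (2026).

[9] T. Mondal and D. Ghosh: Steepest descent method for multiobjective optimization problems of interval-valued maps. Numerical Algorithms (2025), 1–52.

[10] T. Mondal, D. Ghosh and D. S. Kim: Newton method for multiobjective optimization problems of interval-valued maps. arXiv:2603.06000 (2026).

[11] T. Mondal, D. Ghosh, J. Liu and J. Li: Nonlinear conjugate gradient method for multiobjective optimization problems of interval-valued maps. arXiv:2603.05814 (2026).

[12] A.-R. Nagalo, A. Compaoré and G. L.-D. Dalie: Multiobjective gradient descent method for fuzzy optimization. Annals of Fuzzy Mathematics and Informatics, accepted (2026).

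[13] I. F. D. Oliveira and R. H. C. Takahashi: An incremental descent method for multi-objective optimization. arXiv:2105.11845 (2021).

[14] E. Polak: Optimization: Algorithms and Consistent Approximations. Springer, New York (1997).

[15] P. R. Sampaio: Complexity bounds for smooth multiobjective optimization. arXiv:2509.13550 (2025).

[16] B. Woodworth and N. Srebro: Tight complexity bounds for optimizing composite objectives. Advances in Neural Information Processing Systems, 29 (2016).
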